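# Doubly exponential worst-case settling of the active set in the two-block Gauss-Seidel algorithm for ℓ₁-regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable fixing strategies for ℓ₁-regularized least-squares rest on the expectation that the zero pattern of the iterates soon stops changing. For the two-block Gauss-Seidel algorithm, that is, iterative soft-thresholding with a constant stepsize below $1/\|A\|_2^2$, this expectation is usually justified through strict complementarity.

In this paper, we drop that assumption and study the algorithm in exact arithmetic on rational data of binary length $L$. We prove that the sign pattern changes at most $2^{\mathrm{poly}(L)}$ times, and for the last time before iteration $2^{2^{\mathrm{poly}(L)}}$. Both bounds are sharp up to the degree of the polynomial. Indeed, with $n$ nearly orthonormal columns and data of length polynomial in $n$, a variable can be zero for $2^{2^{\Omega(n)}}$ iterations and nonzero ever after. Deciding whether a variable can be fixed to zero without altering the iterates is EXPTIME-hard and is possible in doubly exponential time.

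**Keywords** Gauss-Seidel Algorithm, Active Set, Degeneracy, Computational Complexity, ℓ₁-regularized least-squares.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=\frac12\|Ax-b\|_2^2+\lambda\|x\|_1, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$, and we write $g(x)=A^T(Ax-b)$.

Porcelli and Rinaldi [15] apply a two-block Gauss-Seidel algorithm to an exact penalty function for Problem (1), with penalty parameter $c>\|A\|_2^2$. The resulting iterates $z^k$ are those of iterative soft-thresholding [3, 6] with stepsize $1/c$. They observe that $z_i^k=0$ and $|g_i(z^k)|\le\lambda$ imply $z_i^{k+1}=0$. This one-step guarantee leads them to a method that fixes variables to zero. It also raises a question: *for how many iterations must a variable stay at zero before it is certain to stay there forever?*

The answer is well understood under strict complementarity, that is, when $|g_i(x^\star)|<\lambda$ for every zero component of the limit $x^\star$. The signs are then identified after finitely many iterations and the iteration becomes linear [19]. For strongly convex problems, Nutini, Schmidt and Hare [14] bound the identification time by the condition number times a logarithmic factor involving the complementarity margin.

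Without strict complementarity, the support of the iterates eventually lies between the support of $x^\star$ and the set $\{i:|g_i(x^\star)|=\lambda\}$ [4, 8, 9]. These results do not describe the *degenerate* variables in between. Such variables are the reason why identification functions [7] are used in [15]. We know of no published bound on the time at which their signs settle. The exponential lower bound of Mairal and Yu [12] concerns a different object, the regularization path.

The aim of the present paper is to answer the question in exact arithmetic, for rational data of length $L$ and with no assumption of uniqueness or nondegeneracy. We first prove that the signs change at most $2^{\mathrm{poly}(L)}$ times and settle within $2^{2^{\mathrm{poly}(L)}}$ iterations (Theorem 1). Then, we show that the second exponential cannot be removed (Theorem 2). The examples start from zero, have a unique solution and have unit-norm, nearly orthogonal columns. They exist for every fixed rational $c>1$, and under strict complementarity such instances would settle in polynomially many iterations. Finally, we prove that no polynomial-time rule recognizes exactly the variables that always stay at zero (Theorem 3).

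Some ingredients have precedents in other fields.

- Šíma and Orponen [18] build binary counters in symmetric Hopfield networks, whose energy is nonconvex, and use them as clocks for simulations.
- The geometric growth of successive waiting times is familiar from heteroclinic cycles [13], and doubly exponential lower bounds are known for learning dynamics in potential games [1].
- Bounding the length of a trajectory by an integral over the values of a Lyapunov function follows [5].
- Our encoding of stacks is that of Siegelmann and Sontag [17], and an analogue of Theorem 3 for value iteration is proved in [2].

The paper is organized as follows. Section 2 reduces the algorithm to a homogeneous iteration. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 deals with the complexity of variable fixing, and Section 6 contains some conclusions.

## 2 Problem formulation

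For $c>\|A\|_2^2$, the penalty function of [15] is

$$\frac12\|Ax-b\|_2^2-g(x)^T(x-z)+\frac c2\|x-z\|_2^2+\lambda\|z\|_1 .$$

Minimizing it alternately in $x$ and in $z$ gives

$$z^{k+1}=\mathcal S\big(z^k-g(z^k)/c\big),\qquad \mathcal S(y)_i=\operatorname{sign}(y_i)\,(|y_i|-\lambda/c)_+, \tag{2}$$

where $t_+=\max\{t,0\}$ is applied componentwise to vectors. We set $M=I-A^TA/c$, so that $0\prec M\preceq I$. Norms without subscript are Euclidean, $e$ is the vector of ones and $e_i$ is the $i$th unit vector.

**Definition 1.** An *instance* is a rational tuple $(A,b,\lambda,c,z^0)$ with $\lambda>0$ and $c>\|A\|_2^2$, and $L$ is its binary length. A *switch* is an index $k$ with $\operatorname{sign}z^{k+1}\ne\operatorname{sign}z^k$. The *settling time* is the least $K$ such that $\operatorname{sign}z^k$ is constant for $k\ge K$. Variable $i$ is *fixable* if $z_i^k=0$ for all $k$.

Thus, the fixable variables are those that can be fixed to zero without changing any iterate. We write poly for a polynomial in $L$ with absolute coefficients, which may change from one occurrence to the next. We use three standard facts.

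(a) The map in (2) is nonexpansive, and $z^k$ converges to a solution $z^\infty$. For every solution $x$ and $k\ge1$, we have $F(z^k)-F(x)\le c\|z^0-x\|^2/(2k)$ [3, 6].

(b) Determinants of rational matrices and vertices of rational polyhedra have polynomial length. The distance from a point to a nonempty polyhedron with a description of length poly is at most $2^{\mathrm{poly}}$ times the largest constraint violation [10, 16].

(c) Let $\chi\neq0$ and $H$ be integer polynomials of degree at most $n$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. Distinct roots of $\chi$ differ by at least $(n\|\chi\|_1)^{-2n}$ [11]. If $\chi(\mu)=0\ne H(\mu)$, then $|H(\mu)|\ge(\|\chi\|_1\|H\|_1)^{-n}$ by Liouville's inequality [20, Section 3.5].

### 2.1 Reduction to a homogeneous iteration

For an index set $J$, let $\Pi_J$ be the projection onto the cone $\{x:x_J\ge0\}$. An *orbit of $(B,J)$* is a sequence such that

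$$x^{k+1}=\Pi_J(Bx^k),\qquad x^0_J\ge0 .$$

All solutions of (1) have the same image under $A$, and hence the same gradient $g^\star$. Let $\mathcal I=\{i:|g_i^\star|=\lambda\}$. Changing the signs of some variables does not affect the switches, so we assume $g_i^\star=-\lambda$ for $i\in\mathcal I$.

**Proposition 1.** *There exist $1\le k_0\le2^{\mathrm{poly}}$, a set $J\subseteq\mathcal I$ and a solution $x^\star$ of length poly with $x_J^\star=0$, such that for $k\ge k_0$:*

- *$z_i^k=0$ for $i\notin\mathcal I$, and $z_i^k>0$ for $i\in\mathcal I\setminus J$;*
- *the vectors $x^k=(z^k-x^\star)_{\mathcal I}$ form an orbit of $(M_{\mathcal{II}},J)$.*

*Proof.* Once the signs of a solution are prescribed, the optimality conditions are linear. Hence there is a solution $\bar x$ of length poly. The solution set is the polytope

$$X^\star=\{x:Ax=A\bar x,\ x_i\ge0\ (i\in\mathcal I),\ x_i=0\ (i\notin\mathcal I)\},$$

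and

$$F(z)-F(\bar x)=\frac12\|A(z-\bar x)\|^2+\sum_i(\lambda|z_i|+g_i^\star z_i).$$

The $i$th summand equals $2\lambda(-z_i)_+$ for $i\in\mathcal I$, and is at least $(\lambda-|g_i^\star|)|z_i|$ otherwise. By (a) and (b),

$$\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,X^\star)\le2^{\mathrm{poly}}/\sqrt k .$$

Choose $\eta=2^{-\mathrm{poly}}$ smaller than $\lambda/c$ and than $(\lambda-|g_i^\star|)/c$ for all $i\notin\mathcal I$. Require also that $n\eta$ be smaller than every nonzero component of every vertex of $X^\star$. Take $k_0\le 2^{\mathrm{poly}}$ such that $\|z^k-z^\infty\|\le\eta$ for $k\ge k_0-1$.

Let $y^k=z^k-g(z^k)/c$. For every solution $x$,

$$y^k=x-g^\star/c+M(z^k-x). \tag{3}$$

With $x=z^\infty$ and $k\ge k_0-1$, this gives $|y_i^k|<\lambda/c$ for $i\notin\mathcal I$ and $y_i^k>0$ for $i\in\mathcal I$. Therefore $z_i^{k+1}=0$ in the first case and $z_i^{k+1}=(y_i^k-\lambda/c)_+$ in the second.

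Let $J=\{i\in\mathcal I:z_i^\infty\le\eta\}$. Then $z_i^k>0$ on $\mathcal I\setminus J$. A vertex $x^\star$ of $X^\star$ minimizing $\sum_{i\in J}x_i$ has value at most $n\eta$, so $x_J^\star=0$. The last assertion is (3) with $x=x^\star$. □

## 3 Upper bounds

We first bound the number of switches, and then the time between consecutive switches.

### 3.1 The number of switches

The signs along an orbit depend only on the directions of its points. We show that these directions trace a path of bounded length.

**Proposition 2.** *Let $B$ be symmetric of order $d$, with $\mu_0I\preceq B\preceq I$ and $\mu_0>0$. An orbit of $(B,J)$ with $x^0\ne0$ never vanishes, and $v^k=x^k/\|x^k\|$ satisfies*

$$\sum_k\|v^{k+1}-v^k\|\le5d2^d/\mu_0 .$$

*Proof.* Let $\rho_k=\|\Pi_J(Bv^k)\|$ and $R_k=(v^k)^TBv^k$. The vector $a^k=Bv^k-\Pi_J(Bv^k)$ is orthogonal to $\Pi_J(Bv^k)$ and satisfies $(a^k)^Tv^k\le0$. Hence $\rho_k\ge R_k\ge\mu_0$, and $Bv^k=\rho_kv^{k+1}+a^k$. With $\delta_k=\|v^{k+1}-v^k\|$, convexity gives

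$$R_{k+1}-R_k\ge2(Bv^k)^T(v^{k+1}-v^k)\ge\rho_k\delta_k^2\ge\mu_0\delta_k^2. \tag{4}$$

Let $\Sigma$ be the set of eigenvalues of all principal submatrices of $B$. Then $|\Sigma|\le d2^d$, and all $R_k$ lie in $[\min\Sigma,\max\Sigma]\subset[0,1]$. Between consecutive elements $\mu<\mu'$ of $\Sigma$, define

$$\omega(t)=\sqrt{(t-\mu)(\mu'-t)} .$$

The function $\omega^2$ is 1-Lipschitz, and $1/\omega$ has integral $\pi$ over each such interval. If $\Sigma$ is a single point, (4) already gives $\delta_k=0$.

Let $S$ be the support of $v^{k+1}$, and let $v=v_S^{k+1}$. Since $\rho_kv=(Bv^k)_S$,

$$\|B_{SS}v-R_{k+1}v\|\le\|B_{SS}v-\rho_kv\|=\|(B(v^{k+1}-v^k))_S\|\le\delta_k .$$

If $R_{k+1}\in[\mu,\mu']$, then $(B_{SS}-\mu I)(B_{SS}-\mu'I)\succeq0$ yields

$$\omega(R_{k+1})\le\|B_{SS}v-R_{k+1}v\|\le\delta_k .$$

Thus $\omega\le\sqrt2\,\delta_k$ on $[R_{k+1}-\mu_0\delta_k^2,R_{k+1}]$. By (4),

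$$\int_{R_k}^{R_{k+1}}\frac{dt}{\omega(t)}\ge\frac{\mu_0\delta_k}{\sqrt2}.$$

Summing over $k$ gives $\sum_k\delta_k\le\sqrt2\,\pi|\Sigma|/\mu_0$. □

**Proposition 3.** *If $B$ is a principal submatrix of $M$, then $\operatorname{sign}x_J^k$ changes at most $2^{\mathrm{poly}}$ times along any real orbit of $(B,J)$.*

*Proof.* Let $N_j$ be the supremum of the number of changes over all such $B$, all $|J|\le j$ and all orbits. Clearly $N_0=0$. Consider an orbit with $|J|=j\ge1$ and $B$ of order $d$.

Let $U=\{x:(B^ix)_J=0,\ i=1,\dots,d\}$. By the Cayley-Hamilton theorem and the invertibility of $B$, the subspace $U$ is $B$-invariant and $x_J=0$ on $U$. Hence $U^\perp$ is $B$-invariant and contains $e_i$ for $i\in J$. For $u\in U$ and $x\in U^\perp$, we have

$$\Pi_J(B(u+x))=Bu+\Pi_J(Bx),\qquad\Pi_J(Bx)\in U^\perp .$$

We may therefore assume that the orbit is nonzero and lies in $U^\perp$.

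The nonzero singular values of a rational matrix of length poly are at least $2^{-\mathrm{poly}}$. So there is $\eta=2^{-\mathrm{poly}}$, independent of $B$ and $J$, such that

$$\max_{1\le i\le d}\|(B^iv)_J\|\ge\eta\qquad\text{for all unit vectors }v\in U^\perp .$$

With the notation of the previous proof, put $\zeta_k=\|(Bv^k)_J\|+\delta_k$. Then $\rho_k\le1$ and $\|Bv^k-\rho_kv^k\|\le\zeta_k$. It follows that $\|(B^{i+1}v^k)_J\|\le\|(B^iv^k)_J\|+\zeta_k$, and consequently $\zeta_k\ge\eta/n$.

Set $\tau=\eta/(4n^2)$. If $\delta_k\le\tau$, some $i\in J$ has $|(Bv^k)_i|\ge2\tau$.

Split the iterations greedily into maximal intervals $[k',k'']$ on which $\|v^k-v^{k'}\|\le\tau$, the last one being infinite. By Proposition 2 with $\mu_0=\det M\ge2^{-\mathrm{poly}}$, there are at most $2^{\mathrm{poly}}$ intervals.

On an interval with more than one element, $\delta_{k'}\le\tau$. Hence there is $i\in J$ such that $(Bx^k)_i$ has a constant nonzero sign on that interval.

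- If the sign is positive, then $x^{k'+1},\dots,x^{k''+1}$ have a positive $i$th component and are part of an orbit of $(B,J\setminus\{i\})$.
- If it is negative, their $i$th component is zero, and they are part of an orbit of the pair obtained by deleting index $i$ from both $B$ and $J$.

Each interval thus contains at most $N_{j-1}+1$ changes. We get $N_j\le2^{\mathrm{poly}}(N_{j-1}+1)$ with the same polynomial for all $j\le n$, and the claim follows. □

### 3.2 The settling time

**Proposition 4.** *There is an integer $\Gamma\le2^{\mathrm{poly}}$ with the following property. If $k\ge k_0$ and $z^k,\dots,z^{\Gamma k}$ have the same signs, then so do all later iterates.*

*Proof.* We use the notation of Proposition 1, with $B=M_{\mathcal{II}}$. Let

$$S=(\mathcal I\setminus J)\cup\{i\in J:x_i^k>0\},\qquad\phi_i(t)=B_{iS}B_{SS}^{\,t}x_S^k\quad(i\in J).$$

The case $S=\emptyset$ is trivial. Suppose the signs are unchanged up to iteration $k+t$. They are then unchanged at iteration $k+t+1$ if and only if $\phi_i(t)>0$ on $J\cap S$ and $\phi_i(t)\le0$ on $J\setminus S$. It therefore suffices to show that each $\phi_i$ has constant sign for $t\ge2^{\mathrm{poly}}k$.

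Write $\phi_i(t)=\sum_ja_j\mu_j^t$, where $1\ge\mu_1>\mu_2>\dots>0$ are the distinct eigenvalues of $B_{SS}$. Let $\chi$ be the minimal polynomial of $B_{SS}$, scaled to have integer coefficients of length poly. The spectral projector for $\mu_j$ is obtained by substituting $B_{SS}$ for $s$ in the polynomial

$$\frac{\chi(s)-\chi(\mu_j)}{(s-\mu_j)\,\chi'(\mu_j)} .$$

Hence $a_j=H(\mu_j)/\chi'(\mu_j)$ for a rational polynomial $H$ of degree less than $n$.

Let $D$ be a common denominator of $M$, $A^Tb/c$, $\lambda/c$ and $z^0$. Then $D^{k+1}z^k$ is integral, and $\|z^k\|\le2^{\mathrm{poly}}$. So $H$ has length $k\cdot\mathrm{poly}$. By (c), every nonzero $a_j$ satisfies $|a_j|\ge2^{-k\cdot\mathrm{poly}}$, and $\mu_{j+1}/\mu_j\le1-2^{-\mathrm{poly}}$. Also $|a_j|\le\|x^k\|\le2^{\mathrm{poly}}$. Thus either $\phi_i\equiv0$, or its first nonzero term dominates the sum of the others for $t\ge2^{\mathrm{poly}}k$. □

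**Theorem 1.** *Every instance of length $L$ has at most $2^{\mathrm{poly}(L)}$ switches, and its settling time is at most $2^{2^{\mathrm{poly}(L)}}$.*

*Proof.* By Propositions 1 and 3, there are at most $k_0+N_n$ switches, of which at most $N_n$ occur from iteration $k_0$ on. By Proposition 4, the settling time is at most $k_0\Gamma^{N_n}$. □

## 4 Lower bounds

From now on, we fix rational numbers $c>1$ and $0<\varepsilon<\min\{1,c-1\}$, and we set $\kappa=\varepsilon/(2c)<1/2$.

**Definition 2.** An instance with this value of $c$ is *nearly orthonormal* if $z^0=0$, the columns of $A$ have unit norm and $\|A^TA-I\|_2\le\varepsilon$.

Such an instance has a unique solution, and (2) is a contraction with factor at most $1-(1-\varepsilon)/c$. For $c=1.1$ and $\varepsilon=0.01$, every iteration gains a decimal digit. If the solution is strictly complementary, the proof of Proposition 1 gives $J=\emptyset$ and a settling time at most poly.

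These instances have $m\ge n$. Appending zero columns makes them underdetermined without affecting the other variables.

### 4.1 Embedding a homogeneous iteration

We realize within (2) any iteration of the form

$$x^{k+1}=(x^k+Ex^k)_+,\qquad x^0\ge0,\quad E=E^T,\quad\|E\|_\infty\le\kappa, \tag{5}$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. We call $(x^k+Ex^k)_i$ the *argument* of variable $i$. The matrix $E$ may be indefinite, so (5) may have growing components.

**Proposition 5.** *Given rational $E$ and $x^0$ of dimension $d$ as in (5), one can construct in polynomial time a nearly orthonormal instance with $n=2d+2$ and solution $ce_1$, with the following property. The last $d$ components of $z^1$ vanish, and those of $z^{k+2}$ form a positive multiple of $x^k$ for all $k\ge0$.*

*Proof.* Let $\bar x$ be a positive rational multiple of $(x^0,x^0)$ with $\|\bar x\|_1\le1$. Define

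$$\bar E=\begin{pmatrix}0&E\\E&0\end{pmatrix},\qquad\hat E=\begin{pmatrix}0&-\kappa&0\\-\kappa&0&\kappa\bar x^T\\0&\kappa\bar x&\bar E\end{pmatrix},\qquad Q=I-(c-1)\hat E .$$

The matrix $Q$ has unit diagonal and $\|Q-I\|_\infty\le\varepsilon$. By diagonal dominance, it is a nonnegative rational combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. A positive rational $u/v=uv/v^2$ is a sum of $O(1+\log uv)$ rational squares, as the binary expansion of $uv$ shows. This gives a rational $A$ with $A^TA=Q$.

Let $\rho=1-1/c$, so that $M=\rho(I+\hat E)$. Put $\tau=\rho\kappa/3$ and $a=(1,\tau,0)$, and consider

$$z^{k+1}=(Mz^k+a)_+,\qquad z^0=0. \tag{6}$$

This map is nonexpansive and fixes $ce_1$. Hence $\|z^k\|\le2c$ and $Mz^k+a\ge-2ce$. Therefore (6) coincides with (2) for $\lambda=c^2$ and $b=AQ^{-1}(ca+\lambda e)$.

Write $z^k=(z_1^k,z_2^k,\xi^k)$. Then $z^1=(1,\tau,0)$, and

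$$z_1^2\ge1,\qquad z_2^2=(\rho\tau-3\tau+\tau)_+=0,\qquad\xi^2=\rho\kappa\tau\bar x .$$

Suppose that $z_1^k\ge1$, $z_2^k=0$ and $\|\xi^k\|\le\tau$. Then $z_1^{k+1}\ge1$ and $z_2^{k+1}\le(-3\tau+\tau+\tau)_+=0$. Moreover, $\xi^{k+1}=\rho(\xi^k+\bar E\xi^k)_+$ has norm at most $\tau$. By induction this holds for all $k\ge2$. The two halves of $\xi^k$ remain equal, and the claim follows by homogeneity. □

### 4.2 A counter that slows down

We construct an $N$-digit binary counter, $N\ge2$, in which each increment takes at least a fixed fraction of the time already elapsed.

There are two variables $p,q$, and for each $j=1,\dots,N$ a *block* of seven variables $f_j,h_j,r_j',r_j'',u_j,s_j,w_j$. We abbreviate

$$r_j=r_j'+r_j'',\qquad X_j=r_j+u_j+s_j+w_j,\qquad V_j=\sum_{i<j}X_i,\qquad U_j=\sum_{l>j}u_l .$$

The rates and the stepsize are

$$\alpha_j=4(N+j),\qquad\beta_j=2\alpha_j+4,\qquad\theta=\frac{\kappa}{20N}\le\frac1{80}.$$

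Let $\Delta_1$ be the least integer with $(1-\theta)^{\Delta_1}\le\theta^5$, and put $\delta=4^{-\Delta_1-4}$. Then $2^{-\Delta_1}\le\theta^5$ and $\delta\le\theta^{10}$. Let $\Delta_2$ be the least integer with $(1-\theta)^{\Delta_2}\le\delta^3$, and put $\Delta=\Delta_1+\Delta_2+6=O(N^2\log N)$.

We write $v(k)$ for the value of a variable $v$ at iteration $k$, and $v^+$ for its next value. The update is $v^+=(v+\theta\varphi_v)_+$, with $\varphi_v$ as follows.

| $v$ | $\varphi_v$ |
|---|---|
| $q$ | $\sum_j(r_j'-r_j'')$ |
| $p$ | $4Np+\sum_j(f_j+h_j)$ |
| $f_j$ | $p-w_j-\sum_{l>j}r_l$ |
| $h_j$ | $p-u_j$ |
| $r_j'$ | $\alpha_jr_j+q+u_j-w_j-\sum_{i<j}f_i-U_j$ |
| $r_j''$ | $\alpha_jr_j-q+u_j-w_j-\sum_{i<j}f_i-U_j$ |
| $u_j$ | $r_j+\delta s_j-w_j-h_j-V_j-U_j$ |
| $s_j$ | $\beta_js_j+\delta u_j+w_j-U_j$ |
| $w_j$ | $s_j-r_j-u_j-f_j-U_j$ |

Initially $p=f_j=h_j=1$ and $q=2^{-\Delta}\theta^3$, and all other variables vanish. The coefficient matrix of the table is symmetric, with absolute row sums at most $20N$. So this is an iteration of the form (5), with data of length polynomial in $N$.

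The pair $(s_j,w_j)$ stores digit $j$. The variables $f_i$ allow $r_j$ to grow only when $j$ is the lowest zero digit. This $r_j$ starts at the level of $q$, and $h_j$ holds $u_j$ at zero until $r_j$ reaches the level of $p$. Since $p/q$ grows exponentially, the wait is at least proportional to the elapsed time. Then $u_j$ erases the lower digits and starts $s_j$, and $w_j$ extinguishes $r_j$ and $u_j$. Splitting $r_j$ in two lets $q$ drive $r_j$ without being dragged up by it, despite the symmetry of the matrix.

To make this precise, let $y(k)=\theta^3(1+2N\theta)^k$. We say that block $j$ is

- *on* if $r_j=u_j=f_j=0$ and $p\le\delta s_j\le w_j\le s_j$;
- *off* if $u_j=s_j=w_j=0$ and $h_j\ge\theta p/2$.

**Proposition 6.** *Let $Z_j=V_j+p$ and $Y_j=r_j+u_j+p$. The following statements hold at every iteration.*

*(i) We have $(1+4N\theta)p\le p^+\le(1+6N\theta)p$ and $f_j,h_j\le p$. Moreover, $0<q\le2^{-\Delta}y$ and $y\le\theta^3p$.*

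*(ii) We have $X_j^++p^+\le2(X_j+p)$, and*

$$Z_j^+\le(1+(2\alpha_j-2)\theta)Z_j,\qquad Y_j^+\le(1+(\beta_j-2)\theta)Y_j+\theta\delta s_j .$$

*The argument of each variable counted in $V_j$ is at most $2Z_j-\theta u_j$. The arguments of $r_j',r_j'',u_j,f_j$ are at most $2Y_j+\delta s_j-\theta w_j$.*

*(iii) If block $j$ is on and $U_j=0$, it is on at the next iteration.*

*(iv) If block $j$ is off, then $r_j^+\le(1+2\alpha_j\theta)r_j+\theta q$. It is off at the next iteration if $r_j\le h_j+V_j$, and in particular if $r_j\le y$.*

*(v) If block $j$ is off and $r_j=0$, it stays off, with $r_j\le y$, for the next $\Delta$ iterations.*

*Proof.* (i) The bounds on $p,f_j,h_j$ follow together by induction, and they imply $y\le\theta^3p$. Let $D_j=r_j'-r_j''$. The arguments of $r_j'$ and $r_j''$ differ by $D_j+2\theta q$. By induction, $0\le D_j^+\le D_j+2\theta q$ and $q^+\ge q$. Hence $q+\sum_jD_j$ grows by a factor at most $1+2N\theta$ per iteration.

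(ii) Discarding the negative terms of the table gives

$$X_i^+\le(1+(\beta_i+2)\theta)X_i+\theta q,$$

$$r_j^++u_j^+\le(1+(2\alpha_j+1)\theta)(r_j+u_j)+\theta\delta s_j+\theta q .$$

Now use (i), together with $q\le p$, $\beta_{j-1}+2=2\alpha_j-2\ge7N$ and $(\beta_N+2)\theta\le1/2$. The bounds on the arguments follow by retaining the term $-\theta u_j$ or $-\theta w_j$.

(iii) The arguments of $r_j',r_j'',u_j,f_j$ are nonpositive, because $w_j\ge\max\{q,\delta s_j,p\}$. Also $s_j^+=(1+\beta_j\theta)s_j+\theta w_j$ and $w_j^+=w_j+\theta s_j$. The three inequalities are preserved since $\beta_j\ge6N$ and $\delta(\beta_j+1)\le1$.

(iv) The bound on $r_j^+$ is read from the table. If $r_j\le h_j+V_j$, the arguments of $u_j,s_j,w_j$ are nonpositive, and $h_j^+\ge\theta p\ge\theta p^+/2$.

(v) By (iv), $r_j^+\le2r_j+q$ while the block is off. Inductively, after $i\le\Delta$ iterations the block is off and $r_j\le(2^i-1)2^{-\Delta}y$. □

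We say that the state *represents* the integer $\sum_jd_j2^{j-1}$, with $d_j\in\{0,1\}$, if

- block $j$ is on whenever $d_j=1$;
- block $j$ is off, with $r_j\le y$ and $f_j\ge\theta p/4$, whenever $d_j=0$.

The initial state represents 0.

**Proposition 7.** *Suppose that the state at iteration $t$ represents $\ell<2^N-1$, and let $j$ be the lowest zero digit of $\ell$. Then the state represents $\ell+1$ at some iteration $t'>(1+\kappa/20)t$. Each block $l>j$ keeps its status, on or off, throughout $[t,t']$.*

*Proof.* We repeatedly use the inequality

$$\frac{1+(\gamma-2)\theta}{1+\gamma\theta}\le1-\theta\qquad(0\le\gamma\le20N). \tag{7}$$

*Step 1: waiting.* Let $k_1$ be the first iteration from $t$ on with $r_j>h_j+V_j$, for the moment possibly infinite. Since $r_j(t)\le y(t)$, we have $k_1>t$.

We claim that on $[t,k_1]$ all blocks keep their status, $f_j\ge\theta p/4$, and $r_l\le y$ for all $l>j$. Assume this at an iteration before $k_1$. All $u_l$ vanish, so (iii) and (iv) preserve each status. Moreover,

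$$f_j^+\ge\theta(p-Ny)\ge\theta p^+/4. \tag{8}$$

For an off block $l>j$, the arguments of $r_l'$ and $r_l''$ are at most $3y-\theta^2p/4\le0$. This proves the claim, and shows that $r_l=0$ on $(t,k_1]$ for all $l>j$.

Whenever $w_j=U_j=f_1=\dots=f_{j-1}=0$, the table gives

$$r_j^+\ge\max\{(1+2\alpha_j\theta)r_j,\ \theta q\}. \tag{9}$$

This applies on $[t,k_1]$. By (ii), $r_j$ outgrows $Z_j\ge h_j+V_j$, so $k_1$ is finite.

By (iv), $\max\{r_j,y\}$ at most doubles at each of these iterations. Hence

$$2^{k_1-t}\theta^3(1+2N\theta)^t\ge r_j(k_1)>\frac\theta2(1+4N\theta)^t .$$

It follows that $2^{k_1-t}\ge(1+N\theta)^t\ge2^{N\theta t}$, that is, $k_1\ge(1+\kappa/20)t$.

We take $t'=k_1+\Delta$. By (v), the off blocks $l>j$ stay off, with $r_l\le y$, up to $t'$. By (iii), the on blocks $l>j$ stay on. In particular, $U_j=0$ on $[k_1,t']$.

*Step 2: erasing the lower digits.* Let $R=r_j(k_1)$. At iteration $k_1$ we have $Z_j\le2R/\theta$ and $X_j+p\le3R/\theta$. If $j>1$, we also have $R>s_1\ge p$.

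We claim that $w_j=f_1=\dots=f_{j-1}=0$ at iteration $k_1+i$ for $0\le i\le\Delta_1+3$. As long as this holds, (9) applies. For $j>1$ it keeps $r_j\ge p$, so $f_1,\dots,f_{j-1}$ remain zero. By (ii), $u_j\le3\cdot2^iR/\theta$, and thus $s_j^+\le2s_j+3\cdot2^i\delta R$. This gives

$$s_j\le3\cdot4^i\delta R\le R\le r_j,$$

so $w_j$ remains zero too. The claim follows.

By (ii), (7) and (9), we have $Z_j\le\theta^3r_j$ for $i=\Delta_1,\Delta_1+1$. At these two iterations,

$$u_j^+\ge\theta(r_j-Z_j)\ge\theta r_j/2,\qquad Z_j^+\le2\theta^3r_j .$$

Hence $2Z_j-\theta u_j\le0$ for $i=\Delta_1+1,\Delta_1+2$. By (ii), $V_j=0$ for $i=\Delta_1+2,\Delta_1+3$.

Let $k_2=k_1+\Delta_1+3$. For $l<j$, the equality $u_l(k_2-1)=0$ gives $h_l(k_2)\ge\theta p(k_2)/2$. So the blocks $l<j$ are off at $k_2$, with $r_l=0$. By (v), they stay off, with $r_l\le y$, up to $t'$.

Finally, $s_j(k_2)\ge\theta\delta u_j(k_2-1)\ge\theta^2\delta R/2$. Therefore

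$$\frac{Y_j(k_2)}{s_j(k_2)}\le\frac{48\cdot2^{\Delta_1}}{\theta^3\delta}\le\delta^{-2}.$$

*Step 3: setting digit $j$.* On $[k_1,t']$ we have $s_j^+\ge(1+\beta_j\theta)s_j$ and $w_j^+\le w_j+\theta s_j$. Hence $w_j\le s_j$ there. By (i), (ii) and (7),

$$\frac{Y_j^+}{s_j^+}\le(1-\theta)\frac{Y_j}{s_j}+\theta\delta,\qquad\frac{p^+}{s_j^+}\le(1-\theta)\frac p{s_j}$$

from $k_2$ on. Let $k_3=k_2+\Delta_2=t'-3$. On $[k_3,t']$ we obtain $Y_j\le2\delta s_j$ and $p\le\delta s_j$. There $s_j^+\le2s_j$, and

$$w_j^+\ge\theta(s_j-Y_j)\ge\theta s_j^+/4 .$$

At iterations $k_3+1$ and $k_3+2$, the arguments of $r_j',r_j'',u_j,f_j$ are thus at most $(5\delta-\theta^2/4)s_j\le0$. So block $j$ is on at $t'-1$ and at $t'$.

At iteration $t'-1$, all $r_l$ are at most $y$. Estimate (8) therefore applies to every off block, and the state at $t'$ represents $\ell+1$. □

**Theorem 2.** *Fix rational $c>1$ and $0<\varepsilon<\min\{1,c-1\}$. For every $N\ge2$ there is a nearly orthonormal instance with $n=14N+6$, of length polynomial in $N$, that has at least $2^N-1$ switches. Moreover, there are an index $i$ and an integer*

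$$K\ge\Big(1+\frac{\varepsilon}{40c}\Big)^{2^{N-1}-2}$$

*such that $z_i^k=0$ for all $k\le K$ and $z_i^k>0$ for all $k>K$.*

*Proof.* By Proposition 7, the counter represents $0,1,\dots,2^N-1$ at iterations $0=t_0<t_1<\dots$, with $t_\ell\ge(1+\kappa/20)^{\ell-1}$ for $\ell\ge1$. These states have distinct sign patterns.

Block $N$ is off up to iteration $t_{2^{N-1}-1}$ and on at iteration $t_{2^{N-1}}$. Since $U_N=0$, the variable $s_N$ never decreases. Apply Proposition 5, and let $i$ correspond to $s_N$. □

This variable passes the test of [15], namely $z_i^k=0$ and $|g_i(z^k)|\le\lambda$, at every iteration $k<K$.

## 5 The complexity of variable fixing

Theorem 2 shows that watching the iterates is a slow way to recognize fixable variables. We now show that no other method runs in polynomial time. We first construct an exact clock.

**Proposition 8.** *Let $P\ge3$ and $\nu\ge1$ be integers, and let $T=P2^\nu$. In time polynomial in $P$ and $\nu$, one can construct a strictly lower triangular integer matrix $W$ and a vector $v^0\in\{0,1\}^d$ such that the iteration $v^{k+1}=(v^k+Wv^k)_+$ has components $o_0,\dots,o_{P-1}$ with these properties:*

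- *$o_l^k=0$ if $k\le T$ and $k+1\equiv l\pmod P$, and $o_l^k\ge1$ otherwise;*
- *the arguments of the $o_l$ never lie in $(-1,1)$.*

*Proof.* We add variables one at a time, and call any integer linear form in the existing variables a *signal*. The first variable is constantly 1. The second starts at 1 and has input $-1$, so it is the indicator of $k=0$.

Let $a(k)$ be a 0-1 signal whose ones are more than $\tau\ge1$ iterations apart. For $i\in\{\tau-1,\tau,\tau+1\}$, add a variable with

$$v_{(i)}^{k+1}=\big(v_{(i)}^k+i\,a(k)-1\big)_+,\qquad v_{(i)}^0=0 .$$

At $s\ge1$ iterations after a one of $a$, and up to the next one, its value is $(i-s)_+$. Hence $v_{(\tau-1)}-2v_{(\tau)}+v_{(\tau+1)}$ is the signal $a$ delayed by $\tau$.

For $0\le l<P$, start from the indicator of $k=l$. Successively add to the current signal its delay by $P2^{\nu-1},P2^{\nu-2},\dots,P$. The result is the indicator $\pi_l$ of $\{k<T:k\equiv l \pmod P\}$. With indices modulo $P$, set

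$$o_l^{k+1}=\big(o_l^k+1-(T+2)\pi_{l-2}(k)\big)_+,$$

where $o_1^0=0$ and $o_l^0=1$ for $l\ne1$. Since $o_l^k\le k+1$, both properties hold. □

**Theorem 3.** *Given an instance, an index $i$ and an integer $K$ in binary, deciding whether $z_i^k=0$ for all $k\le K$ is EXPTIME-complete. Deciding whether variable $i$ is fixable is EXPTIME-hard, and can be done in time $2^{2^{\mathrm{poly}(L)}}$. Both hardness results hold for nearly orthonormal instances, for any fixed $c$ and $\varepsilon$ as in Section 4.*

*Proof.* The iterate $z^k$ has length $(k+1)\cdot\mathrm{poly}$. The upper bounds follow by exact simulation and Theorem 1.

*The machine.* Fix a language in EXPTIME and a machine with two binary stacks that decides it. For a given input, the machine halts within $2^\nu$ steps, where $\nu$ is polynomial in the input length. We make the halting states absorbing.

Following [17], encode a stack $a_1a_2\dots$ by $\sigma=\sum_i(2a_i+1)4^{-i}\in[0,1)$. Let $\operatorname{sat}(t)=t_+-(t-1)_+$. The top symbol is $\operatorname{sat}(4\sigma-2)$, and nonemptiness is indicated by $\operatorname{sat}(4\sigma)$. Pushing and popping are affine in $\sigma$ and the symbol. A candidate value $\sigma'\le1$ is selected by a Boolean flag $\phi$ through $(\sigma'+\phi-1)_+$, and the same formula computes conjunctions.

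Represent a configuration by the constant 1, the indicator vector of the state and the two stack values. One step of the machine is then a composition of a fixed number $P\ge3$ of maps $\xi\mapsto(C_l\xi)_+$, $l=0,\dots,P-1$, with fixed rational matrices $C_l$.

*The symmetric iteration.* Take the clock of Proposition 8, and add memory variables $\xi=(\xi_0,\dots,\xi_{P-1})$. Let $C$ be the block matrix that sends layer $l$ to layer $l+1$ modulo $P$ through $C_l$. Initially $\xi_0$ is the starting configuration and the other layers vanish.

Extend $W$ to $\hat W$ by giving each variable of $\xi_l$ the input $-4o_l$. Give the $i$th clock variable the level $\ell_i=i$, and every memory variable the level $d+1$. Let $\Omega\ge1$ be the sum of the absolute values of all entries of $\hat W$ and $C+C^T$, and set

$$G=(1+(T+2)\Omega)^d,\qquad\gamma=\frac{\kappa}{(T+2)\Omega G}.$$

Define $E_{ij}=E_{ji}=\gamma^{\ell_i-\ell_j}\hat W_{ij}$ for $\ell_i>\ell_j$. Let the memory block of $E$ be $\gamma(C+C^T)$, and let the remaining entries vanish. Then $E$ has polynomial length and $\|E\|_\infty\le\kappa$.

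We describe (5), including its starting point, in the scaled variables $\gamma^{-\ell_i}x_i$. In these variables the memory obeys

$$\xi_l^{k+1}=\big(\xi_l^k+\gamma((C+C^T)\xi^k)_l-4o_l^ke\big)_+. \tag{10}$$

The clock obeys its original recursion, with the extra term $\sum_{\ell_j>\ell_i}\gamma^{2(\ell_j-\ell_i)}\hat W_{ji}\,(\gamma^{-\ell_j}x_j)$ in the argument of variable $i$.

*Exactness.* Since $|W|^d=0$, we have $\|(I+|W|)^k\|_\infty\le G$ for $k\le T+2$. In particular, the unperturbed clock is bounded by $G$ in this range.

Suppose that, up to an iteration $k\le T+1$, the clock is within $1/2$ of its unperturbed value and $\|\xi\|_\infty\le1$. The extra terms are then at most $2\gamma^2\Omega G$. Errors propagate componentwise through $I+|W|$, so the errors in the clock arguments are at most

$$2(T+2)\gamma^2\Omega G^2\le1/2 .$$

By Proposition 8, each $o_l$ is therefore exactly zero when its unperturbed value is zero, and at least $1/2$ otherwise.

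In (10), a layer with $o_l^k\ge1/2$ is set to zero. Inductively, only layer $l\equiv k$ can be nonzero at iteration $k$. Since $P\ge3$, we get

$$\xi_{l+1}^{k+1}=\gamma(C_l\xi_l^k)_+\qquad(k\le T).$$

This preserves $\|\xi\|_\infty\le1$ and completes the induction. Thus $\xi_0^{Pt}$ is $\gamma^{Pt}$ times the configuration after $t\le2^\nu$ steps.

At iteration $T+1$ all $o_l$ are at least $1/2$, so $\xi^{T+2}=0$. By (10), the memory stays zero forever. Hence the component of $\xi_0$ for the accepting state is positive at iteration $T$ if the machine accepts, and is always zero otherwise.

Proposition 5, with $K=T+2$, gives both reductions, because EXPTIME is closed under complement. □

Since P ≠ EXPTIME by the time hierarchy theorem, neither problem has a polynomial-time algorithm.

## 6 Conclusions

In this paper, we asked how long a variable must remain at zero in the two-block Gauss-Seidel algorithm before it is certain to remain there. For rational data of length $L$, the worst-case answer is $2^{2^{L^{\Theta(1)}}}$ iterations, and the worst-case number of switches is $2^{L^{\Theta(1)}}$. The lower bounds hold on nearly orthonormal instances, so they are caused by degeneracy and not by ill-conditioning.

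These results concern the exact sign pattern. The late variables of Theorem 2 vanish at the solution, and their values are far below machine precision. Fixing them would alter the iterates but not their limit. This supports the approach of [7, 15], which aims to identify the zeros of the solution rather than to reproduce the zeros of the iterates.

Two gaps remain. We have not matched the degrees of the polynomials in the upper and lower bounds, and the exact complexity of recognizing fixable variables lies between EXPTIME and doubly exponential time.
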